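\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Analysis of Extra-gradient and Optimistic Gradient Methods\\ for Nonconvex Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mahdavinia, Deng, Li and Mahdavi bounded the complexity of Optimistic Gradient Descent Ascent (OGDA) and Extra-gradient (EG) on nonconvex-strongly-concave (NC-SC) and nonconvex-concave (NC-C) problems, with exact and with stochastic gradients. We give a short proof of all these upper bounds, for the same algorithms and stepsizes. The proof applies the classical extra-gradient inequality at a suitable point on the graph of the dual best response. It needs no recursion for the dual tracking error and no estimate of the maximization gap. It also permits a larger primal stepsize in the NC-C setting, which improves the complexities $O(\epsilon^{-6})$ and $O(\epsilon^{-8})$ to $O(\epsilon^{-5})$ and $O(\epsilon^{-7})$.
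\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \max_{y\in\cY}\ f(x,y),
\end{equation}
where $\cY\subseteq\R^n$ is nonempty, closed and convex, and $f$ is smooth and concave in $y$. No convexity in $x$ is assumed, so the goal is a nearly stationary point of $\Phi(x)=\max_{y\in\cY}f(x,y)$.

Lin, Jin and Jordan~\cite{LJJ} analyzed two-timescale Gradient Descent Ascent (GDA) for this problem. Mahdavinia et al.~\cite{MDLM} obtained the same rates for OGDA and EG. Their main result consists of the four upper bounds in Table~\ref{tab:rates}. Its proof has six separate cases and more than twenty lemmas. Each case views the primal update as an inexact descent step, and then bounds the error by showing that the dual iterate follows a moving maximizer.

We avoid this division. Both methods satisfy a standard inequality that compares their iterates with an arbitrary feasible point $w$, which we call the \emph{comparator}. We choose $w$ so that one side of this inequality bounds the stationarity measure and the other side telescopes.

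\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{NC-SC} & \multicolumn{2}{c|}{NC-C}\\ \cline{2-5}
Analysis of OGDA/EG & Deterministic & Stochastic & Deterministic & Stochastic\\ \hline
\cite[Theorems 4.2, 4.4, 4.8, 4.9]{MDLM} & $\kappa^2\epsilon^{-2}$ & $\kappa^3\epsilon^{-4}$ & $\epsilon^{-6}$ & $\epsilon^{-8}$\\
This paper, same stepsizes & $\kappa^2\epsilon^{-2}$ & $\kappa^3\epsilon^{-4}$ & $\epsilon^{-6}$ & $\epsilon^{-8}$\\
This paper, larger primal stepsize & -- & -- & $\epsilon^{-5}$ & $\epsilon^{-7}$\\ \hline
\end{tabular}
\caption{Order of the gradient complexity. Here $\kappa$ is the dual condition number.}
\label{tab:rates}
\end{table}

\noindent\textbf{Contributions.}
\begin{itemize}
\item We treat OGDA and EG together, with or without noise and projection. Two elementary lemmas serve all cases, and each setting then requires one choice of comparator.
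\item For NC-SC objectives, we take the Moreau envelope of $\Phi$ \emph{along the graph of the best response} as a potential. This recovers Theorems 4.2 and 4.4 of~\cite{MDLM}. It also covers constrained $\cY$, for which~\cite{MDLM} gives a sketch, and it allows smaller primal batches.
\item For NC-C objectives, we compare a whole block of iterates with one saddle point of a proximal subproblem. This recovers Theorems 4.8 and 4.9 of~\cite{MDLM} and gives the last row of Table~\ref{tab:rates}.
\end{itemize}

\section{Related Work}

\noindent\textbf{EG and OGDA methods.}
These methods go back to Korpelevich~\cite{Kor} and Popov~\cite{Pop}. The projected form of OGDA used in~\cite{MDLM} is the method of Malitsky and Tam~\cite{MT}. Our Lemma~\ref{lem:energy} is a weighted version of known estimates: see~\cite{Nem,JNT} for EG and~\cite{HIMM,BSCB} for single-call methods. In particular, we borrow from~\cite{HIMM,BSCB} the description of OGDA as Tseng's method with a recycled gradient. Lemma~\ref{lem:graph} is a form of the monotonicity of saddle operators~\cite{Roc}. We prove both lemmas in full.

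\smallskip\noindent\textbf{Nonconvex-strongly-concave problems.}
The analyses in~\cite{LJJ,MDLM} rest on a recursion for the distance from the dual iterate to the best response. Another approach uses a potential built from $\Phi$ and $\Phi-f$, and needs only a Polyak--{\L}ojasiewicz condition~\cite{YOLH}. For stochastic GDA it gives $O(\kappa^4\epsilon^{-4})$, which is sharp under that condition~\cite{Ha} and is a factor $\kappa$ above the rate sought here. A same-sample variant of OGDA is studied under the same condition in~\cite{CAS}. Our argument adapts an idea of Davis and Drusvyatskiy~\cite{DD}: bound an envelope at the next iterate by reusing the current proximal point. We have not seen it applied along the best-response graph.

\smallskip\noindent\textbf{Nonconvex-concave problems.}
Freezing a comparator over blocks of iterations is a device of~\cite{LJJ}, also used in~\cite{MDLM}. In those papers the comparator is a best response to the first iterate of the block. We use instead the saddle point of $f+\ell\|\cdot-a\|^2$ for a center $a$. This point is familiar from algorithms that explicitly add the proximal term~\cite{RLLY,ZXSL}. Such algorithms can be faster than plain OGDA and EG: recent damped extra-gradient methods reach $O(\epsilon^{-3})$ with exact gradients~\cite{ZXS} and $O(\epsilon^{-6})$ with stochastic gradients~\cite{ZZXD}. In our work the proximal term appears only in the proof. For the unmodified methods, we know of no earlier improvement on the NC-C rates of~\cite{MDLM}.

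\section{Problem setup and preliminaries}

Let $\cZ=\R^d\times\cY$, let $P$ be the Euclidean projection onto $\cZ$, and let $F=(\nabla_xf,-\nabla_yf)$. Superscripts $x$ and $y$ denote the two components of a vector. Throughout, $f$ is $\ell$-smooth, meaning that $F$ is $\ell$-Lipschitz on $\cZ$, and $\Phi_*=\inf\Phi$ is finite. For stepsizes $\eta_x,\eta_y>0$, put
\[
H=\operatorname{diag}(\eta_xI,\eta_yI),\qquad
\|z\|_\eta^2=\frac{\|z^x\|^2}{\eta_x}+\frac{\|z^y\|^2}{\eta_y},\qquad
\theta=\ell\max\{\eta_x,\eta_y\}.
\]
Since $\cZ$ is a product, $P$ is also the projection in the norm $\|\cdot\|_\eta$. In this norm the map $HF$ is $\theta$-Lipschitz.

\begin{definition}[Stationarity]
In the NC-SC setting, $x$ is $\epsilon$-stationary if $\|\nabla\Phi(x)\|\le\epsilon$. In the NC-C setting we require $\|\nabla\Psi(x)\|\le\epsilon$, where $\Psi$ is the Moreau envelope
\[
\Psi(x)=\Phi_{1/2\ell}(x)=\min_u\{\Phi(u)+\ell\|u-x\|^2\}.
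\]
\end{definition}

\begin{assumption}[Oracle]\label{asm:oracle}
A call at $z\in\cZ$ returns $\widehat F(z)=F(z)+\delta$. Conditionally on the past, $\E\delta=0$, $\E\|\delta^x\|^2\le\sigma^2/M_x$ and $\E\|\delta^y\|^2\le\sigma^2/M_y$, where $M_x,M_y\ge1$ are the batch sizes.
\end{assumption}

This assumption is always in force, and $\sigma=0$ is the deterministic case. We write
\[
\nu=\eta_x\sigma^2/M_x+\eta_y\sigma^2/M_y,\qquad\text{so that}\qquad \E\|H\delta\|_\eta^2\le\nu .
\]

\subsection{OGDA and EG in a common form}

Starting from $z_0=(x_0,y_0)\in\cZ$, the two methods generate $z_t=(x_t,y_t)$ by
\begin{gather*}
z_{t+1}=P\big(z_t-H(2g_t-g_{t-1})\big),\qquad g_t=\widehat F(z_t),\quad g_{-1}=g_0,\tag{OGDA}\\
z_{t+1/2}=P\big(z_t-H\widehat F(z_t)\big),\qquad z_{t+1}=P\big(z_t-H\widehat F(z_{t+1/2})\big).\tag{EG}
\end{gather*}
We describe both by a \emph{base point} $b_t$ and a \emph{query point} $q_t$. Set $b_1=z_0$ and, for $t\ge1$,
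\begin{equation}\label{eq:common}
q_t=P(b_t-Hh_t),\quad g_t=\widehat F(q_t),\qquad
\begin{cases}
h_t=g_{t-1},\quad b_{t+1}=q_t-H(g_t-h_t)&\text{for OGDA},\\
h_t=\widehat F(b_t),\quad b_{t+1}=P(b_t-Hg_t)&\text{for EG}.
\end{cases}
\end{equation}
For OGDA this gives $q_t=z_t$. For EG it gives $b_t=z_{t-1}$ and $q_t=z_{t-1/2}$.

In all statements, $(\bar x_t)_{t\ge1}$ may be either of the sequences $(b_t^x)$ and $(q_t^x)$, and $\bar x_0=x_0$. The results therefore cover the OGDA iterates and both the integer and half-integer EG iterates. A bound on an average over $t$ applies to a uniformly sampled iterate in expectation, and hence to the best iterate.

\section{Main Results}

For each setting we state one inequality and then deduce the complexity bounds from it. The two theorems are proved in Appendices~\ref{app:sc} and~\ref{app:c}.

\subsection{Nonconvex-strongly-concave minimax problems}

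\begin{assumption}\label{asm:sc}
Each $f(x,\cdot)$ is $\mu$-strongly concave on $\cY$, where $0<\mu\le\ell$.
\end{assumption}

Let $\kappa=\ell/\mu$ and let $y^*(x)$ be the maximizer of $f(x,\cdot)$. Put $\Delta_\Phi=\Phi(x_0)-\Phi_*$ and $D_0=\|y_0-y^*(x_0)\|^2$. These are no larger than the quantities with the same names in~\cite{MDLM}.

\begin{theorem}\label{thm:sc}
Under Assumption~\ref{asm:sc}, let $\eta_y\le1/(4\ell)$ and $\eta_x\le\eta_y/(8\kappa^2)$. Then OGDA and EG satisfy, for every $T\ge1$,
\[
\frac1T\sum_{t=1}^T\E\|\nabla\Phi(\bar x_t)\|^2\le
\frac{4\Delta_\Phi}{\eta_xT}+\frac{16\kappa\ell D_0}{\eta_yT}+96\kappa\ell\nu .
\]
\end{theorem}

\begin{corollary}[Theorems 4.2 and 4.4 of~\cite{MDLM}]\label{cor:sc}
Take $(\eta_x,\eta_y)=(\frac1{50\kappa^2\ell},\frac1{6\ell})$ for OGDA and $(\frac1{75\kappa^2\ell},\frac1{4\ell})$ for EG. If $M_x\ge8\sigma^2/(\kappa\epsilon^2)$ and $M_y\ge96\kappa\sigma^2/\epsilon^2$, then the average in Theorem~\ref{thm:sc} is at most $\epsilon^2$ after
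\[
T=O\Big(\frac{\kappa^2\ell\Delta_\Phi+\kappa\ell^2D_0}{\epsilon^2}\Big)\quad\text{iterations.}
\]
\end{corollary}

\begin{proof}
Both $6/50$ and $4/75$ are below $1/8$, so the theorem bounds the average by
\[
\frac{300\kappa^2\ell\Delta_\Phi+96\kappa\ell^2D_0}{T}+\frac{2\sigma^2}{\kappa M_x}+\frac{24\kappa\sigma^2}{M_y}.
\]
The last two terms add up to at most $\epsilon^2/2$.
\end{proof}

The batch sizes in~\cite{MDLM} are written without absolute constants. Taken literally, they leave a noise term of at most $26\epsilon^2$ here, compared with more than $90\epsilon^2$ in the final estimates of that paper. Our requirement on $M_x$ is weaker by a factor of order $\kappa$ for OGDA and $\kappa^2$ for EG.

\subsection{Nonconvex-concave minimax problems}

\begin{assumption}\label{asm:c}
The set $\cY$ has finite diameter $D$, each $f(x,\cdot)$ is concave, and each $f(\cdot,y)$ is $G$-Lipschitz.
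\end{assumption}

Put $\Gamma=\sqrt{G^2+\sigma^2}$ and $\hat\Delta_\Phi=\Psi(x_0)-\inf\Psi$. Note that $\inf\Psi=\Phi_*$.

\begin{theorem}\label{thm:c}
Under Assumption~\ref{asm:c}, suppose that $\theta\le1/4$, or that $\sigma=0$ and $\theta\le1/2$. Then OGDA and EG satisfy, for all integers $1\le B\le T$,
\[
\frac1{T+1}\sum_{t=0}^T\E\|\nabla\Psi(\bar x_t)\|^2\le
\frac{6\hat\Delta_\Phi}{\eta_xT}+\frac{56\ell D^2}{\eta_yB}+72(\ell\eta_xB\Gamma)^2+48\ell\nu .
\]
\end{theorem}

By Lemma~\ref{lem:moreau}, $\|\nabla\Psi(x_0)\|^2\le\min\{G^2,4\ell\hat\Delta_\Phi\}$. If $\epsilon^2$ exceeds this minimum, then $T=0$ suffices. The next statement covers all other $\epsilon$.

\begin{corollary}\label{cor:c}
Let $\epsilon^2\le\min\{G^2,4\ell\hat\Delta_\Phi\}$ and $M_x=M_y=1$. Take $\eta_y\le\frac1{2\ell}$ if $\sigma=0$, and $\eta_y\le\min\{\frac1{4\ell},\frac{\epsilon^2}{400\ell\sigma^2}\}$ otherwise. If
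\begin{equation}\label{eq:step}
\eta_x\le\frac1{4000}\min\Big\{\frac{\epsilon^2}{\ell\Gamma^2},\ \frac{\eta_y\epsilon^3}{\ell^2D^2\Gamma}\Big\},
\end{equation}
then the average in Theorem~\ref{thm:c} is at most $\epsilon^2$ for every $T\ge24\hat\Delta_\Phi/(\eta_x\epsilon^2)$.
\end{corollary}

\begin{proof}
Let $B=1+\lfloor224\ell D^2/(\eta_y\epsilon^2)\rfloor$. Since $\epsilon\le\Gamma$, condition~\eqref{eq:step} gives $\ell\eta_x\le1/4000$ and $\ell\eta_xB\Gamma\le225\epsilon/4000<\epsilon/17$. In particular, $B\le1/(\ell\eta_x)\le T$. Thus the theorem applies, and each of its four terms is at most $\epsilon^2/4$.
\end{proof}

\noindent\textbf{Theorems 4.8 and 4.9 of~\cite{MDLM}.}
These theorems take $\eta_y=1/(2\ell)$ if $\sigma=0$, and $\eta_y$ of order $\min\{1/\ell,\epsilon^2/(\ell\sigma^2)\}$ otherwise. For $\epsilon\le G$, their primal stepsize is in both cases a small constant times
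\[
\min\Big\{\frac{\epsilon^2}{\ell\Gamma^2},\ \frac{\epsilon}{G}\cdot\frac{\eta_y\epsilon^3}{\ell^2D^2\Gamma}\Big\}.
\]
This satisfies~\eqref{eq:step}, so Corollary~\ref{cor:c} gives the gradient complexity
\begin{equation}\label{eq:oldrate}
O\Big(\frac{\ell\Gamma^2\hat\Delta_\Phi}{\epsilon^4}
+\frac{\ell^3D^2G\Gamma\hat\Delta_\Phi}{\epsilon^6}\max\Big\{1,\frac{\sigma^2}{\epsilon^2}\Big\}\Big).
\end{equation}
For $\sigma=0$ this is their Theorem 4.8. Their Theorem 4.9 displays only the second term. That term dominates whenever $\epsilon\le\ell D$, because $\Gamma\le2G\max\{1,\sigma^2/\epsilon^2\}$. For arbitrarily small $D$, the first term cannot be omitted, by Proposition~\ref{prop:tight} below.

\smallskip\noindent\textbf{A larger stepsize.}
With the same $\eta_y$ and equality in~\eqref{eq:step}, the complexity becomes
\[
O\Big(\frac{\ell\Gamma^2\hat\Delta_\Phi}{\epsilon^4}
+\frac{\ell^3D^2\Gamma\hat\Delta_\Phi}{\epsilon^5}\max\Big\{1,\frac{\sigma^2}{\epsilon^2}\Big\}\Big).
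\]
This is consistent with the $\Omega(\epsilon^{-6})$ bound of~\cite{MDLM}, which concerns the stepsize chosen there. In both settings, the dependence on a given primal stepsize is sharp.

\begin{proposition}[Tightness for a given stepsize]\label{prop:tight}
Let $\Delta\ge12\epsilon^2/\ell$, and in the NC-C setting let $\epsilon\le G/2$. In each setting there is an instance with exact gradients and $\Delta_\Phi,\hat\Delta_\Phi\le\Delta$ on which no $\bar x_t$ with $t\le\Delta/(8\eta_x\epsilon^2)$ is $\epsilon$-stationary.
\end{proposition}

\subsection{Discussion}

\noindent\textbf{Why no tracking recursion is needed.}
A potential that contains $\|y-y^*(x)\|^2$ changes its target whenever $x$ moves. One must then bound this drift and absorb it into the dual contraction and the primal descent. Our potential is a minimum over all targets $(u,y^*(u))$. The old target remains admissible after a step, so changing the target can only lower the potential.

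\smallskip\noindent\textbf{Where the factor $\epsilon$ is gained.}
Suppose $x$ moves a distance $\rho$ during a block. The analyses in~\cite{LJJ,MDLM} lose $O(G\rho)$ by freezing a best response. With the proximal saddle point as comparator, the linear terms cancel and the loss is $O(\ell\rho^2)$; see~\eqref{eq:square}. The tolerated loss is of order $\epsilon^2/\ell$. Hence $\rho$ may be of order $\epsilon/\ell$ instead of $\epsilon^2/(\ell G)$.

\section{Conclusion}

The upper bounds of~\cite{MDLM} for OGDA and EG follow from the classical extra-gradient inequality and two choices of comparator. We have not revisited the stepsize-independent lower bounds of that paper or its generalized OGDA. We do not know whether $O(\epsilon^{-5})$ and $O(\epsilon^{-7})$ are the best NC-C rates that the unmodified methods can attain.

\appendix
\section*{Appendix}

\section{Useful Lemmas}

The first lemma concerns the algorithms and uses no concavity. The second concerns only the function. Since $F$ is Lipschitz and the noise has finite variance, all iterates are square integrable.

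\begin{lemma}[Extra-gradient inequality]\label{lem:energy}
Suppose that $\theta\le1/4$ and $\gamma=1/2$, or that $\theta\le1/2$ and $\sigma=\gamma=0$. Let each $w_t\in\cZ$ be square integrable and determined before $g_t$ is drawn. Then
\[
\sum_{t=1}^T\E\Big[2\ip{F(q_t),q_t-w_t}+\gamma\|q_t-b_t\|_\eta^2\Big]
\le\sum_{t=1}^T\E\Big[\|b_t-w_t\|_\eta^2-\|b_{t+1}-w_t\|_\eta^2\Big]+6\nu T .
\]
\end{lemma}

\begin{proof}
Put $m_t=\|q_t-b_t\|_\eta$, $e_t=\|H(g_t-h_t)\|_\eta$ and $e_0=0$. If $q=P(b-Hh)$ and $w\in\cZ$, the optimality condition for the projection reads
\begin{equation}\label{eq:projection}
2\ip{h,q-w}\le\|b-w\|_\eta^2-\|q-w\|_\eta^2-\|q-b\|_\eta^2 .
\end{equation}
It implies, for both methods,
\begin{equation}\label{eq:onestep}
2\ip{g_t,q_t-w}\le\|b_t-w\|_\eta^2-\|b_{t+1}-w\|_\eta^2+e_t^2-m_t^2 .
\end{equation}
For OGDA, add~\eqref{eq:projection} for $(b_t,h_t,w)$ to the identity
\[
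2\ip{g_t-h_t,q_t-w}=\|q_t-w\|_\eta^2-\|b_{t+1}-w\|_\eta^2+e_t^2 .
\]
For EG, add~\eqref{eq:projection} for $(b_t,g_t,w)$ and for $(b_t,h_t,b_{t+1})$ to
\[
2\ip{g_t-h_t,q_t-b_{t+1}}\le e_t^2+\|q_t-b_{t+1}\|_\eta^2 .
\]
Take $w=w_t$ in~\eqref{eq:onestep}. In expectation, $g_t$ on the left may be replaced by $F(q_t)$. It remains to show that $\sum\E e_t^2\le(1-\gamma)\sum\E m_t^2+6\nu T$.

The estimate $h_t$ was drawn at $b_t$ or, for OGDA with $t\ge2$, at $q_{t-1}$. In the latter case $\|b_t-q_{t-1}\|_\eta=e_{t-1}$. Since $HF$ is $\theta$-Lipschitz, in all cases
\[
e_t\le\theta(m_t+e_{t-1})+n_t,\qquad n_t=\|H(\delta-\delta')\|_\eta,
\]
where $\delta$ and $\delta'$ are the oracle errors in $g_t$ and $h_t$. These errors are uncorrelated, so $\E n_t^2\le2\nu$.

If $\theta\le1/4$, convexity of the square gives $e_t^2\le\frac14m_t^2+\frac14e_{t-1}^2+2n_t^2$. Summing, we get $\sum\E e_t^2\le\frac13\sum\E m_t^2+\frac{16}3\nu T$. If $\theta\le1/2$ and $\sigma=0$, then $e_t^2\le\frac12m_t^2+\frac12e_{t-1}^2$, so $\sum e_t^2\le\sum m_t^2$.
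\end{proof}

\begin{lemma}[Comparison with a best response]\label{lem:graph}
Let $f$ be $\mu$-strongly concave in $y$, where $\mu\ge0$. Let $w=(u,v)$, where $v$ maximizes $f(u,\cdot)$ over $\cY$. Then every $q=(x,y)\in\cZ$ satisfies
\[
\ip{F(q),q-w}\ge\ip{\nabla_xf(w),x-u}-\ell\|x-u\|^2+\mu\|y-v\|^2 .
\]
\end{lemma}

\begin{proof}
Smoothness in $x$ and strong concavity in $y$, both used at $q$, give
\[
\ip{F(q),q-w}\ge f(x,v)-f(u,y)-\tfrac\ell2\|x-u\|^2+\tfrac\mu2\|y-v\|^2 .
\]
Now insert $f(x,v)\ge f(w)+\ip{\nabla_xf(w),x-u}-\frac\ell2\|x-u\|^2$ and $f(u,y)\le f(w)-\frac\mu2\|y-v\|^2$.
\end{proof}

Each comparator below is chosen from a nonempty compact set of minimizers or saddle points. Taking the lexicographically smallest element makes the choice measurable.

\section{Proof of Convergence in the Nonconvex-Strongly-Concave Setting}\label{app:sc}

\paragraph{Proof sketch.}
The comparator is a proximal point of $b_t$ on the graph of $y^*$. Its optimality condition and Lemma~\ref{lem:graph} show that the left side of Lemma~\ref{lem:energy} controls $\|\nabla\Phi\|^2$. Its minimality makes the right side telescope.

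\medskip
Write $L=\kappa\ell=\ell^2/\mu$. We include the proof of the following standard fact (see~\cite{LJJ}).

\begin{lemma}\label{lem:response}
Under Assumption~\ref{asm:sc}, $y^*$ is $\kappa$-Lipschitz, $\nabla\Phi(u)=\nabla_xf(u,y^*(u))$, and $\nabla\Phi$ is $2L$-Lipschitz.
\end{lemma}

\begin{proof}
Let $v=y^*(u)$ and $v'=y^*(u')$. Strong concavity and the two optimality conditions give
\[
\mu\|v-v'\|^2\le\ip{\nabla_yf(u,v')-\nabla_yf(u',v'),v-v'}\le\ell\|u-u'\|\,\|v-v'\| .
\]
Next, $\Phi(u')-\Phi(u)$ lies between $f(u',v)-f(u,v)$ and $f(u',v')-f(u,v')$. Both equal $\ip{\nabla_xf(u,v),u'-u}+O(\|u'-u\|^2)$. This identifies $\nabla\Phi$, whose Lipschitz constant is then at most $\ell(1+\kappa)\le2L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
\emph{The comparator.} For $b\in\R^d\times\R^n$, define
\begin{equation}\label{eq:potential}
V(b)=\min_{u\in\R^d}\Big\{\Phi(u)-\Phi_*+4L\eta_x\big\|b-(u,y^*(u))\big\|_\eta^2\Big\}\ \ge0 .
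\end{equation}
The minimum is attained because the objective is continuous and coercive. Fix $t$, and write $b_t=(a,c)$ and $q_t=(x,y)$. Let $u$ be a minimizer for $b=b_t$, and set $v=y^*(u)$ and $w_t=(u,v)$. Comparing with the candidate $x_0$ in~\eqref{eq:potential} shows that $V(b_t)$ is integrable and $w_t$ is square integrable.

The penalty in~\eqref{eq:potential} equals $4L\|a-u\|^2+4L(\eta_x/\eta_y)\|c-y^*(u)\|^2$. Moving $u$ by a distance $s$ raises its second term by at most $8L\kappa(\eta_x/\eta_y)\|c-v\|\,s+O(s^2)$, and $8L\kappa\eta_x/\eta_y\le\ell$. By minimality, the gradient of the remaining, differentiable terms has norm at most $\ell\|c-v\|$:
\begin{equation}\label{eq:optimality}
\|\nabla\Phi(u)-8L(a-u)\|\le\ell\|c-v\| .
\end{equation}

\emph{The left side of Lemma~\ref{lem:energy}.} Since $\nabla_xf(w_t)=\nabla\Phi(u)$, Lemma~\ref{lem:graph} and~\eqref{eq:optimality} give
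\[
2\ip{F(q_t),q_t-w_t}\ge16L\ip{a-u,x-u}-2\ell\|c-v\|\,\|x-u\|-2\ell\|x-u\|^2+2\mu\|y-v\|^2 .
\]
Use $\ell\le L$ together with
\begin{align*}
2\ip{a-u,x-u}&=\|a-u\|^2+\|x-u\|^2-\|x-a\|^2,\\
2\ell\|c-v\|\,\|x-u\|&\le\tfrac\mu2\|c-v\|^2+2L\|x-u\|^2,\\
2\|y-v\|^2&\ge\|c-v\|^2-2\|y-c\|^2 .
\end{align*}
The negative terms that remain are $-8L\|x-a\|^2$ and $-2\mu\|y-c\|^2$. Our stepsizes satisfy $8L\eta_x\le\frac12$ and $2\mu\eta_y\le\frac12$, so
\[
S_t:=2\ip{F(q_t),q_t-w_t}+\tfrac12\|q_t-b_t\|_\eta^2\ \ge\ 8L\|a-u\|^2+4L\|x-u\|^2+\tfrac\mu2\|c-v\|^2 .
\]
On the other hand, $\bar x_t\in\{a,x\}$. By~\eqref{eq:optimality} and Lemma~\ref{lem:response},
\[
\|\nabla\Phi(\bar x_t)\|\le10L\|a-u\|+2L\|x-u\|+\ell\|c-v\| .
\]
The Cauchy--Schwarz inequality now gives $\|\nabla\Phi(\bar x_t)\|^2\le(\frac{100}{8}+1+2)LS_t\le16LS_t$.

\emph{The right side of Lemma~\ref{lem:energy}.} The point $u$ is optimal for $V(b_t)$ and admissible for $V(b_{t+1})$. Therefore
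\[
\|b_t-w_t\|_\eta^2-\|b_{t+1}-w_t\|_\eta^2\le\frac{V(b_t)-V(b_{t+1})}{4L\eta_x}.
\]
Lemma~\ref{lem:energy} with $\gamma=1/2$ yields
\[
\sum_{t=1}^T\E\|\nabla\Phi(\bar x_t)\|^2\le\frac{4V(b_1)}{\eta_x}+96L\nu T .
\]
Finally, the candidate $x_0$ in~\eqref{eq:potential} shows that $V(b_1)\le\Delta_\Phi+4L\eta_xD_0/\eta_y$.
\end{proof}

\section{Proof of Convergence in the Nonconvex-Concave Setting}\label{app:c}

\paragraph{Proof sketch.}
The comparator is a saddle point of the problem that defines $\Psi$, and we hold it fixed for $B$ steps. The primal distances telescope through $\Psi$. The dual distances cost about $D^2/\eta_y$ per block.

\begin{lemma}\label{lem:moreau}
Under Assumption~\ref{asm:c}, for every $a\in\R^d$ there is $w(a)=(u,v)\in\cZ$ such that $v$ maximizes $f(u,\cdot)$ and
\[
\Psi(a)=\Phi(u)+\ell\|a-u\|^2,\qquad \nabla\Psi(a)=2\ell(a-u)=\nabla_xf(u,v).
\]
Moreover, $\|\nabla\Psi(a)\|^2\le\min\{G^2,4\ell(\Psi(a)-\Phi_*)\}$, and $\nabla\Psi$ is $2\ell$-Lipschitz.
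\end{lemma}

\begin{proof}
We use two classical facts. First, $\inf\sup=\sup\inf$ for a continuous convex-concave function on a product of convex sets, one of which is compact~\cite{Sion}. Second, if $\Phi+\frac\ell2\|\cdot\|^2$ is convex, then $\Psi$ is differentiable and $\nabla\Psi(a)=2\ell(a-u)$, where $u$ is the minimizer defining $\Psi(a)$~\cite{DD}. Here $\Phi+\frac\ell2\|\cdot\|^2$ is a maximum of convex functions, so the second fact applies.

The function $f(u,v)+\ell\|u-a\|^2$ is strongly convex in $u$ and concave in $v$, and $\cY$ is compact. By the first fact it has a saddle point $w(a)$. The saddle conditions give the stated properties of $(u,v)$, and these give the bound on $\|\nabla\Psi(a)\|$.

For the last claim, let $w(a')=(u',v')$ and $p=\nabla\Psi(a')-\nabla\Psi(a)$. Apply Lemma~\ref{lem:graph} with $q=w(a')$ and $w=w(a)$. Since $\ip{\nabla_yf(u',v'),v-v'}\le0$, we get $\ip{p,u'-u}\ge-\ell\|u'-u\|^2$. Hence $4\ell^2\|a'-a\|^2=\|p+2\ell(u'-u)\|^2\ge\|p\|^2$.
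\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:c}]
\emph{The comparator.} Split $\{1,\dots,T\}$ into consecutive blocks of length $B$, the last of which may be shorter. On a block $s\le t<s'$, write $b_s=(a,c)$ and set $w_t=w(a)=(u,v)$.

\emph{The left side of Lemma~\ref{lem:energy}.} Lemmas~\ref{lem:graph} and~\ref{lem:moreau} give
\begin{equation}\label{eq:square}
\ip{F(q_t),q_t-w_t}\ge2\ell\ip{a-u,q_t^x-u}-\ell\|q_t^x-u\|^2
=\frac{\|\nabla\Psi(a)\|^2}{4\ell}-\ell\|q_t^x-a\|^2 .
\end{equation}
For both methods, \eqref{eq:common} gives $b_{t+1}^x=b_t^x-\eta_xg_t^x$ and $q_t^x=b_t^x-\eta_xh_t^x$. Thus $b_t^x-a$ and $q_t^x-a$ are sums of at most $B$ vectors, each with second moment at most $(\eta_x\Gamma)^2$. Their own second moments are therefore at most $(\eta_xB\Gamma)^2$. Since $\|\nabla\Psi(\bar x_t)\|^2\le2\|\nabla\Psi(a)\|^2+8\ell^2\|\bar x_t-a\|^2$, we obtain
\begin{equation}\label{eq:left}
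\E\|\nabla\Psi(\bar x_t)\|^2\le8\ell\,\E\ip{F(q_t),q_t-w_t}+16(\ell\eta_xB\Gamma)^2 .
\end{equation}

\emph{The right side of Lemma~\ref{lem:energy}.} The terms within a block telescope. The point $u$ is optimal for $\Psi(b_s^x)$ and admissible for $\Psi(b_{s'}^x)$, so their sum is
\begin{equation}\label{eq:right}
\|b_s-w_s\|_\eta^2-\|b_{s'}-w_s\|_\eta^2\le\frac{\Psi(b_s^x)-\Psi(b_{s'}^x)}{\ell\eta_x}+\frac{\|c-v\|^2}{\eta_y}.
\end{equation}
We claim that
\begin{equation}\label{eq:switch}
\E\|c-v\|^2/\eta_y\le7D^2/\eta_y+14\ell\eta_x^2\Gamma^2+6\nu .
\end{equation}
For EG, and for $s=1$, this holds because $c\in\cY$. For OGDA with $s\ge2$, we have $c=y_{s-1}-\eta_y(g_{s-1}^y-g_{s-2}^y)$. As $\eta_y\ell\le\frac12$, smoothness gives
\[
\|c-v\|\le\tfrac32D+\eta_y\ell\|x_{s-1}-x_{s-2}\|+\eta_y\|\delta_{s-1}^y-\delta_{s-2}^y\|,
\]
where $\delta_j$ is the oracle error in $g_j$. The two norms on the right have second moments at most $9\eta_x^2\Gamma^2$ and $2\sigma^2/M_y$. The square of a sum of three terms is at most three times the sum of their squares, and~\eqref{eq:switch} follows.

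Now sum~\eqref{eq:left} over $t$, and apply Lemma~\ref{lem:energy}, \eqref{eq:right} and~\eqref{eq:switch}. With $N=\lceil T/B\rceil$ blocks, we get
\[
\sum_{t=1}^T\E\|\nabla\Psi(\bar x_t)\|^2\le\frac{4\hat\Delta_\Phi}{\eta_x}
+N\Big(\frac{28\ell D^2}{\eta_y}+56(\ell\eta_x\Gamma)^2+24\ell\nu\Big)
+T\Big(24\ell\nu+16(\ell\eta_xB\Gamma)^2\Big).
\]
Use $N\le2T/B$ for the term containing $D$, and $N\le T$ for the others. Add the term $\|\nabla\Psi(x_0)\|^2\le4\ell\hat\Delta_\Phi\le2\hat\Delta_\Phi/\eta_x$ and divide by $T+1$.
\end{proof}

\section{Tightness Analysis}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
We use the familiar example of a long region of constant slope; a version appears in~\cite{Ha}. Let $\varphi(0)=0$, and let $\varphi'(x)$ be $\ell x$ clipped to $[-2\epsilon,2\epsilon]$. Take $f(x,y)=\varphi(x)-\mu y^2/2$. In the NC-SC setting let $\cY=\R$. In the NC-C setting let $\mu=0$ and $\cY=[0,D]$. Start from $z_0=(\Delta/(2\epsilon),0)$. Then $\Phi=\varphi$, and both initial gaps are at most $\Delta$.

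Since $x_0/2\ge3\epsilon/\ell$, every $x\ge x_0/2$ has proximal point $x-\epsilon/\ell$ and satisfies $\Phi'(x)=\Psi'(x)=2\epsilon$. In this region $b_t^x=x_0-2\epsilon\eta_x(t-1)$ and $q_t^x=x_0-2\epsilon\eta_xt$. Both points remain there for $t\le\Delta/(8\eta_x\epsilon^2)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BSCB} A.~B\"ohm, M.~Sedlmayer, E.~R.~Csetnek and R.~I.~Bo\c{t}. Two steps at a time: taking GAN training in stride with Tseng's method. arXiv:2006.09033, 2020.

\bibitem{CAS} H.~Cai, S.~A.~Alghunaim and A.~H.~Sayed. Diffusion stochastic optimization for min-max problems. arXiv:2401.14585, 2024.

\bibitem{DD} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 29, 2019.

\bibitem{Ha} J.~Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-P{\L} min-max games. arXiv:2610.07814, 2026.

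\bibitem{HIMM} Y.-G.~Hsieh, F.~Iutzeler, J.~Malick and P.~Mertikopoulos. On the convergence of single-call stochastic extra-gradient methods. \emph{NeurIPS}, 2019.

\bibitem{JNT} A.~Juditsky, A.~Nemirovski and C.~Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. \emph{Stochastic Systems}, 1, 2011.

\bibitem{Kor} G.~M.~Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Matematicheskie Metody}, 12, 1976.

\bibitem{LJJ} T.~Lin, C.~Jin and M.~I.~Jordan. On gradient descent ascent for nonconvex-concave minimax problems. \emph{ICML}, 2020. Extended version: arXiv:2408.11974.

\bibitem{MDLM} P.~Mahdavinia, Y.~Deng, H.~Li and M.~Mahdavi. Tight analysis of extra-gradient and optimistic gradient methods for nonconvex minimax problems. arXiv:2210.09382, 2022.

\bibitem{MT} Y.~Malitsky and M.~K.~Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. \emph{SIAM J. Optim.}, 30, 2020.

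\bibitem{Nem} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 15, 2004.

\bibitem{Pop} L.~D.~Popov. A modification of the Arrow--Hurwicz method for search of saddle points. \emph{Math. Notes}, 28, 1980.

\bibitem{RLLY} H.~Rafique, M.~Liu, Q.~Lin and T.~Yang. Weakly-convex concave min-max optimization: provable algorithms and applications in machine learning. arXiv:1810.02060, 2018.

\bibitem{Roc} R.~T.~Rockafellar. Monotone operators associated with saddle-functions and minimax problems. \emph{Proc. Sympos. Pure Math.}, 18, 1970.

\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8, 1958.

\bibitem{YOLH} J.~Yang, A.~Orvieto, A.~Lucchi and N.~He. Faster single-loop algorithms for minimax optimization without strong concavity. \emph{AISTATS}, 2022.

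\bibitem{ZZXD} H.~Zhang, M.~Zhang, Z.~Xu and Y.-H.~Dai. Single-loop stochastic projected damped extragradient methods for nonconvex--(strongly) concave minimax optimization. arXiv:2609.21747, 2026.

\bibitem{ZXSL} J.~Zhang, P.~Xiao, R.~Sun and Z.-Q.~Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. arXiv:2010.15768, 2020.

\bibitem{ZXS} M.~Zhang, Z.~Xu and A.~M.-C.~So. A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex--concave minimax optimization. arXiv:2609.17973, 2026.

\end{thebibliography}
\end{document}
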